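\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{\textbf{How the Step Size and the Weights Select a Common Solution to Variational Inequalities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating and parallel methods of Censor, Gibali and Reich converge weakly to a common solution of two variational inequalities in Hilbert space. We ask how this solution depends on the parameters of the method. It is always a locally H\"older continuous function of the step size, with the optimal exponent $1/2$. As a function of the weight in the parallel method, it can be discontinuous almost everywhere, and we characterize all the functions that occur. Those with values on a line are exactly the differences of two bounded upper semicontinuous functions.
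\end{abstract}

\bigskip

\textbf{2020 MSC}: 47H05, 47H09, 47J20, 47J25, 26A21

\section{Introduction}

The \textit{Common Solutions to Variational Inequalities Problem} (CSVIP) asks for one point that solves several variational inequalities, each with its own operator and its own constraint set \cite{cgr,cgrs}. Until the last section we work with two inequalities.

\begin{problem}
\label{prob:csvip}
Given nonempty, closed and convex subsets $C,Q$ of a real Hilbert space $\HH$ and operators $f,g:\HH\to\HH$, find $z\in C\cap Q$ such that
\begin{equation}
\ip{f(z),x-z}\geq0\quad\text{and}\quad\ip{g(z),y-z}\geq0\qquad(x\in C,\ y\in Q).
\end{equation}
\end{problem}

Let $\Gamma$ be the solution set. Censor, Gibali and Reich \cite{cgr} solve Problem \ref{prob:csvip} by iterating either the composition of $P_C(I-\lambda f)$ and $P_Q(I-\lambda g)$, or their convex combination with weights $w$ and $1-w$. For inverse strongly monotone $f$ and $g$, both methods converge weakly to a point of $\Gamma$. Their model is von Neumann's theorem on two subspaces \cite{vN}, in which the limit is the point of $\Gamma$ nearest to the starting point. For the CSVIP this identification is lost, and the limit may change when the parameters do. This suggests the following question.

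\begin{problem}
\label{prob:main}
Fix $C,Q,f,g$ and the starting point. How does the solution that is found depend on the step size $\lambda$ and on the weight $w$?
\end{problem}

Every iterate is continuous in both parameters. The limit, however, treats them very differently.

For both methods the limit is locally $1/2$-H\"older continuous in $\lambda$ (Theorem \ref{thm:holder}). The constant is explicit, and neither strong convergence nor any regularity of the problem is needed. No better modulus of continuity is available, even for a single unconstrained operator (Theorem \ref{thm:sharp}).

For the weight, Fej\'er monotonicity of the iterates imposes a semicontinuity condition on the limit. Our main result, Theorem \ref{thm:main}, says that this is the only restriction. It follows that the possible sets of discontinuity are exactly the meager $F_\sigma$ sets, and that the possible sets of weights giving strong convergence are exactly the $G_\delta$ sets. Discontinuities also appear in the alternating method once $f$ and $g$ are given separate step sizes (Corollary \ref{cor:alt}). In the parallel method they cannot appear if $f$ and $g$ are gradients (Theorem \ref{thm:grad}).

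We know of no earlier treatment of Problem \ref{prob:main}, but two lines of work are close to it. The first compares discretizations of a monotone evolution equation. It includes Kobayashi's inequality \cite{kob} and the asymptotic equivalence theorems surveyed by Peypouquet and Sorin \cite{ps}. Kobayashi's bound grows with the number of steps when the step sizes are constant. The equivalence theorems transfer convergence from one scheme to another, but do not estimate the distance between the limits in terms of the difference of two constant step sizes. We borrow from this theory the comparison of interpolated sequences on a common time axis.

The second line consists of examples in which convergence is weak but not strong. They are due to Genel and Lindenstrauss \cite{gl}, Hundal \cite{hundal}, and Bauschke, Matou\v{s}kov\'a and Reich \cite{bmr}; for recent ones, see \cite{bt1,bt2,blw}. From these examples we take two ideas: letting an orbit creep along a weakly null curve while it loses a summable amount of norm, and prescribing an orbit before defining the operator. The new difficulty is that one pair of operators must produce a continuum of prescribed orbits, all issuing from the same point.

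Section \ref{sec:prel} collects the tools we need. Sections \ref{sec:step} and \ref{sec:weight} treat the step size and the weight, respectively. Section \ref{sec:general} carries the two main theorems over to any finite number of inequalities.

\section{Preliminaries\label{sec:prel}}

The metric projection onto a nonempty, closed and convex set $D$ is denoted by $P_D$. An operator $h:\HH\to\HH$ is \texttt{inverse strongly monotone} with constant $\alpha>0$ ($\alpha$-ism) if
\[
\ip{h(x)-h(y),x-y}\geq\alpha\|h(x)-h(y)\|^2\quad\text{for all }x,y\in\HH.
\]
Equivalently, $I-2\alpha h$ is nonexpansive. The following condition is in force throughout.

\begin{condition}
\label{cond}
The operators $f$ and $g$ are $\alpha$-ism, $\Gamma\neq\emptyset$, $\lambda\in(0,2\alpha)$ and $w\in(0,1)$.
\end{condition}

\begin{algorithm}[alternating]
\label{alg:alt}
Starting from $x^0\in\HH$, set
\[
x^{k+1}=P_C(I-\lambda f)P_Q(I-\lambda g)(x^k).
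\]
\end{algorithm}

\begin{algorithm}[parallel]
\label{alg:par}
Starting from $x^0\in\HH$, set
\[
x^{k+1}=wP_C(I-\lambda f)(x^k)+(1-w)P_Q(I-\lambda g)(x^k).
\]
\end{algorithm}

We quote the convergence result of \cite[Theorems 3.5 and 3.10]{cgr}.

\begin{theorem}
\label{thm:cgr}
The set $\Gamma$ is closed and convex. For either algorithm, $\{x^k\}$ converges weakly to a point $S\in\Gamma$, and $P_\Gamma(x^k)\to S$ in norm.
\end{theorem}

Both iterated operators are nonexpansive and fix $\Gamma$ pointwise, so $\|x^k-z\|$ is nonincreasing for each $z\in\Gamma$.

\begin{definition}
We call $S$ the \texttt{selected solution} and $\rho:=\lim_k\|x^k-S\|^2$ the \texttt{gap}. We write $S(\lambda),\rho(\lambda)$ or $S(w),\rho(w)$, according to the parameter that varies, and put $d:=\operatorname{dist}(x^0,\Gamma)$.
\end{definition}

Convergence is strong exactly when $\rho=0$. By weak convergence,
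\begin{equation}
\|x^k-z\|^2\downarrow\rho+\|S-z\|^2\quad\text{for all }z\in\Gamma. \label{eq:limit}
\end{equation}

The first lemma compares two steps of different sizes at their midpoints.

\begin{lemma}
\label{lem:step}
Let $h$ be $\alpha$-ism and let $0<\mu\leq\lambda<2\alpha$. Write
\[
y=P_D(x-\lambda h(x))=x-\lambda a,\qquad y'=P_D(x'-\mu h(x'))=x'-\mu a',
\]
and let $m=(x+y)/2$ and $m'=(x'+y')/2$. Then
\begin{equation}
\ip{a-a',m-m'}\geq-\frac{\lambda-\mu}{2}\ip{a,a'}. \label{eq:mid}
\end{equation}
If $z$ solves the variational inequality for $h$ on $D$, then
\begin{equation}
\|y-z\|^2\leq\|x-z\|^2-c_\lambda\|x-y\|^2,\quad\text{where }c_\lambda:=1-\frac{\lambda}{2\alpha}. \label{eq:fejer}
\end{equation}
\end{lemma}

\begin{proof}
Put $b=\lambda a-\mu a'$. The vectors $a-h(x)$ and $a'-h(x')$ are normal to $D$ at $y$ and $y'$, respectively. Hence
\begin{equation}
\ip{a-a',y-y'}\geq\ip{h(x)-h(x'),x-x'-b}\geq-\frac{\|b\|^2}{4\alpha}. \label{eq:basic}
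\end{equation}
Since $m-m'=y-y'+b/2$ and $4\alpha>2\lambda$, we get
\[
\ip{a-a',m-m'}\geq\frac12\ip{a-a'-\frac b\lambda,b}=-\frac{\lambda-\mu}{2\lambda}\ip{a',\lambda a-\mu a'},
\]
which implies (\ref{eq:mid}). For $x'=z$ we have $a'=0$. Inserting (\ref{eq:basic}) into the expansion of $\|(y-z)+\lambda a\|^2$ then gives (\ref{eq:fejer}).
\end{proof}

Our examples are specified on a subset and then extended. Given $0<\lambda<2\alpha$, put $M:=2\alpha/\lambda-1>0$. The \texttt{margin} of two pairs $(x,y),(x',y')\in\HH\times\HH$ is the number
\begin{equation}
\|x-x'\|^2-\|y-y'\|^2-M\|(x-y)-(x'-y')\|^2. \label{eq:margin}
\end{equation}

\begin{lemma}
\label{lem:ext}
If any two members of a family of pairs $(x,y)$ have nonnegative margin, then there is an $\alpha$-ism operator $h:\HH\to\HH$ such that $y=x-\lambda h(x)$ for every pair in the family.
\end{lemma}

\begin{proof}
With $u=(x-y)/\lambda$ and $u'=(x'-y')/\lambda$, the margin equals
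\[
2\lambda\big(\ip{u-u',x-x'}-\alpha\|u-u'\|^2\big).
\]
Thus $x\mapsto x-2\alpha u$ is well defined and nonexpansive. By the Kirszbraun--Valentine theorem \cite{val}, it extends to a nonexpansive operator $T:\HH\to\HH$. Take $h=(I-T)/(2\alpha)$.
\end{proof}

Finally, we recall the Gaussian embedding of Euclidean space into a sphere \cite{schoenberg}. Let $E_m$ be the complex $L^2$ space of the standard Gaussian measure on $\R^m$, regarded as a real Hilbert space, and define $G:\R^m\to E_m$ by $G(a)=e^{i\ip{a,\cdot}}$. Then
\begin{equation}
\ip{G(a),G(b)}=e^{-|a-b|^2/2}. \label{eq:gauss}
\end{equation}
The unit vectors $G(a)$ tend weakly to $0$ as $|a|\to\infty$. The map $G$ is smooth and each of its derivatives is bounded. For $m=1$ we have $\|G'\|=1$ and $\|G''\|=\sqrt3$.

\section{The Step Size\label{sec:step}}

\begin{theorem}
\label{thm:holder}
Consider Algorithm \ref{alg:alt}, or Algorithm \ref{alg:par} with a fixed weight. For all $\lambda,\mu\in(0,2\alpha)$,
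\begin{equation}
\|S(\lambda)-S(\mu)\|^2+\Big(\sqrt{\rho(\lambda)}-\sqrt{\rho(\mu)}\Big)^2\leq\frac{8\alpha\,|\lambda-\mu|\,d^2}{\sqrt{\lambda\mu(2\alpha-\lambda)(2\alpha-\mu)}}. \label{eq:holder}
\end{equation}
\end{theorem}

\begin{proof}
Assume that $\mu\leq\lambda$. Primes mark quantities that belong to the step size $\mu$.

\textit{Step 1: one iteration.} Write an iteration as $x\mapsto x-\lambda A$, and let $m=x-\lambda A/2$. The iteration consists of two steps as in Lemma \ref{lem:step}, with vectors $a_1,a_2$ and midpoints $m_1,m_2$. Put
\[
\ell^2=2(\|a_1\|^2+\|a_2\|^2)\quad\text{or}\quad\ell^2=2(w_1\|a_1\|^2+w_2\|a_2\|^2)
\]
in the alternating or the parallel case, respectively, where $w_1=w$ and $w_2=1-w$. Then $\|A\|\leq\ell$. We claim that any $\lambda$-iteration and any $\mu$-iteration satisfy
\begin{equation}
\ip{A-A',m-m'}\geq-\frac{\lambda-\mu}{2}\,\ell\ell'. \label{eq:sweep}
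\end{equation}

In the alternating case, number the steps in the order of execution. Then $A=a_1+a_2$, $m_1=m+\lambda a_2/2$ and $m_2=m-\lambda a_1/2$, so that
\[
\sum_i\ip{a_i-a_i',m_i-m_i'}=\ip{A-A',m-m'}+\frac{\lambda-\mu}{2}\big(\ip{a_1,a_2'}-\ip{a_2,a_1'}\big).
\]
Now (\ref{eq:mid}) and $\|a_1\|+\|a_2\|\leq\ell$ give (\ref{eq:sweep}).

In the parallel case, $A=\sum_iw_ia_i$. With $b_i=a_i-A$ we have $m_i=m-\lambda b_i/2$ and $\sum_iw_ib_i=0$. Therefore
\begin{align*}
\ip{A-A',m-m'}&=\sum_iw_i\ip{a_i-a_i',m_i-m_i'}+\frac12\sum_iw_i\ip{b_i-b_i',\lambda b_i-\mu b_i'}\\
&\geq-\frac{\lambda-\mu}{2}\sum_iw_i\big(\ip{a_i,a_i'}+\ip{b_i,b_i'}\big).
\end{align*}
Here we used (\ref{eq:mid}) and $\lambda b_i-\mu b_i'=\mu(b_i-b_i')+(\lambda-\mu)b_i$. Since $\sum_iw_i\|b_i\|^2\leq\sum_iw_i\|a_i\|^2$, the Cauchy--Schwarz inequality gives (\ref{eq:sweep}) again.

In both cases, summing (\ref{eq:fejer}) with $z=P_\Gamma(x^0)$ over all iterations yields
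\begin{equation}
\lambda\sum_k\ell_k^2\leq\frac{2d^2}{\lambda c_\lambda},\qquad\mu\sum_l\ell_l'^2\leq\frac{2d^2}{\mu c_\mu}. \label{eq:energy}
\end{equation}

\textit{Step 2: interpolation.} Let $u,v:[0,\infty)\to\HH$ be the piecewise affine curves with $u(k\lambda)=x^k$ and $v(l\mu)=x'^{\,l}$. Put $I_k=[k\lambda,(k+1)\lambda]$ and $J_l=[l\mu,(l+1)\mu]$. For $t\in I_k\cap J_l$, let $\tau=t-(k+\frac12)\lambda$ and $\tau'=t-(l+\frac12)\mu$. Then $u=m_k-\tau A_k$ and $v=m_l'-\tau'A_l'$, so (\ref{eq:sweep}) implies that
\begin{equation}
\frac12\frac{d}{dt}\|u-v\|^2\leq\frac{\lambda-\mu}{2}\ell_k\ell_l'+\tau\|A_k\|^2+\tau'\|A_l'\|^2-(\tau+\tau')\ip{A_k,A_l'}. \label{eq:deriv}
\end{equation}
We integrate over $[0,n\lambda]$. The second term on the right contributes zero. The third contributes at most zero, because the integral of $\tau'$ over any initial part of $J_l$ is nonpositive.

For the fourth term, let $I_k=[p,q]$ and $J_l=[p',q']$ overlap. The mean value of $\tau+\tau'$ over their intersection is
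\[
\max\{p,p'\}+\min\{q,q'\}-\frac{p+q+p'+q'}{2}=\frac{|p-p'|-|q-q'|}{2}.
\]
Its absolute value is at most $(\lambda-\mu)/2$. Regarding $\ell$ and $\ell'$ as step functions of $t$, and using $u(0)=v(0)$ and (\ref{eq:energy}), we conclude that
\begin{equation}
\|x^n-v(n\lambda)\|^2\leq2(\lambda-\mu)\int_0^\infty\ell\ell'\,dt\leq\frac{4(\lambda-\mu)d^2}{\sqrt{\lambda\mu c_\lambda c_\mu}}\quad\text{for all }n. \label{eq:uniform}
\end{equation}
The last expression is the right-hand side of (\ref{eq:holder}).

\textit{Step 3: the limit.} By (\ref{eq:energy}), $A_l'\to0$. Hence $x^n-S(\lambda)$ and $v(n\lambda)-S(\mu)$ are weakly null sequences whose norms tend to $\sqrt{\rho(\lambda)}$ and $\sqrt{\rho(\mu)}$. It follows that $\liminf_n\|x^n-v(n\lambda)\|^2$ is at least the left-hand side of (\ref{eq:holder}).
\end{proof}

To see that the exponent is optimal, it suffices to consider the iteration
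\begin{equation}
x^{k+1}=x^k-\lambda f(x^k). \label{eq:single}
\end{equation}
For $C=Q=\HH$, this is Algorithm \ref{alg:alt} with $g=0$, and also Algorithm \ref{alg:par} with $g=f$. In the example below, an orbit makes $n$ steps of length about $n^{-1/2}$ and is then pushed sideways at one point. Changing $\lambda$ by about $1/n$ makes the orbit step over that point.

\begin{lemma}
\label{lem:sharp}
Let $0<\lambda<2\alpha$. There is $c>0$ with the following property. For every large $n$ and $\mu=\frac{2n}{2n+1}\lambda$, there are an $\alpha$-ism operator $f$ on $E_1\oplus\R$ with $f(0)=0$ and a unit vector $x^0$ for which (\ref{eq:single}) satisfies
\[
\|S(\lambda)-S(\mu)\|\geq c\sqrt{\lambda-\mu}.
\]
\end{lemma}

\begin{proof}
Let $\sigma=\min\{1/10,1/(12M)\}$, $n\geq4/\sigma^2$, $\eps=n^{-1/2}$ and $q=1-\eps^2$. For $0\leq r\leq1$ and $t\geq0$, put
\[
v(t)=\sigma\min\{t,\eps\},\qquad U(rG(t))=qr\,G(t-v(t)).
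\]

\textit{Step 1: the margin of $U$.} Take $x=rG(t)$ and $x'=r'G(t')$ with $r'\leq r$, and set
\[
\tau=|t-t'|,\qquad b=|v(t)-v(t')|,\qquad B=\eps^2\|x-x'\|^2+\frac{rr'b^2}{\sigma}.
\]
Note that $b\leq\sigma\min\{\tau,\eps\}$. By (\ref{eq:gauss}), $\|x-x'\|^2=(r-r')^2+rr'\psi(\tau)$, where $\psi(\tau)=2(1-e^{-\tau^2/2})\geq\frac34\min\{1,\tau\}^2$. Hence
\[
\|x-x'\|^2-\|Ux-Ux'\|^2=(1-q^2)\|x-x'\|^2+q^2rr'\big(\psi(\tau)-\psi(\tau-b)\big).
\]
If $\tau\leq1$, then $\psi'\geq\tau$ on $[\tau-b,\tau]$, so $\psi(\tau)-\psi(\tau-b)\geq b^2/\sigma$. If $\tau>1$, then $\eps^2\|x-x'\|^2\geq rr'b^2/\sigma$. In either case the displayed quantity is at least $B/2$.

Next, $x-Ux=\eps^2x+qrH(t)$, where $H(t)=\int_0^{v(t)}G'(t-s)\,ds$. We have $\|H(t)\|\leq\sigma\eps$ and $\|H(t)-H(t')\|\leq b+2\sigma\eps\min\{1,\tau\}$. Since $\eps\leq\sigma/2$, this gives
\begin{align*}
\|(x-Ux)-(x'-Ux')\|&\leq\eps^2\|x-x'\|+(r-r')\sigma\eps+r'\|H(t)-H(t')\|\\
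&\leq4\sigma\eps\|x-x'\|+\sqrt{rr'}\,b\leq\sqrt{3\sigma B}.
\end{align*}
As $3\sigma M\leq1/4$, the margin of $(x,Ux)$ and $(x',Ux')$ is at least $B/4$.

\textit{Step 2: the push.} Let $t_0=\eps+n\sigma\eps$ and $t_{k+1}=t_k-v(t_k)$. Then $t_n=\eps$, and $t_*:=t_{n+1}=(1-\sigma)\eps$. Put
\[
x_*=q^{n+1}G(t_*),\qquad\Sigma=\{rG(t)\mid0\leq r\leq1,\ t\geq0,\ |t-t_*|\geq\sigma\eps/4\}.
\]
Compare $x_*$ with a point $rG(t)\in\Sigma$. Here $q^{n+1}\geq1/4$ and $b\geq\sigma^2\eps/4$. Treating the cases $r\geq1/8$ and $r<1/8$ separately, we find that $B\geq\sigma^3\eps^2/512$. Define $\gamma>0$ by $(1+M)\gamma^2=\sigma^3\eps^2/2048$, and prescribe in $E_1\oplus\R$ the map
\[
(x,\xi)\mapsto(Ux,\xi)\quad(x\in\Sigma,\ 0\leq\xi\leq\gamma),\qquad(x_*,0)\mapsto(Ux_*,\gamma).
\]
The new coordinate affects only the margins that involve $(x_*,0)$, and lowers them by at most $(1+M)\gamma^2$. So Lemma \ref{lem:ext} extends this map to $I-\lambda f$, where $f$ is $\alpha$-ism and $f(0)=0$. Take $x^0=(G(t_0),0)$. Since $q^kG(t_k)\in\Sigma$ for all $k\neq n+1$, we have $S(\lambda)=(0,\gamma)$.

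\textit{Step 3: the other step size.} Let $\theta=\mu/\lambda$, $t_0'=t_0$ and $t_{k+1}'=t_k'-\theta v(t_k')$. Since $n(1-\theta)=\theta/2$,
\[
t_{n+1}'=\eps\Big(1-\frac{\theta\sigma}{2}\Big)\geq t_*+\frac{\sigma\eps}{4},\qquad t_{n+2}'=(1-\theta\sigma)t_{n+1}'\leq t_*-\frac{\sigma\eps}{4}.
\]
Thus all the points $y^k=(1-\theta\eps^2)^kG(t_k')$ lie in $\Sigma$. Expanding $G$ about $t_{k+1}'$, with $v=v(t_k')$, we obtain
\[
\|(1-\theta)y^k+\theta Uy^k-y^{k+1}\|\leq(1-\theta)(v\eps^2+v^2)\|y^k\|\leq(1-\theta)\eps^2(1-\theta\eps^2)^k.
\]
These errors sum to at most $(1-\theta)/\theta=1/(2n)$. The operator $I-\mu f=(1-\theta)I+\theta(I-\lambda f)$ is nonexpansive, so its orbit from $x^0$ stays within $1/(2n)$ of $(y^k,0)$. As $y^k\to0$, we get $\|S(\mu)\|\leq1/(2n)$. The assertion follows because $\gamma$ is a fixed multiple of $n^{-1/2}$ and $\lambda-\mu=\lambda/(2n+1)$.
\end{proof}

\begin{theorem}
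\label{thm:sharp}
Let $\alpha>0$, and let $\omega:(0,\infty)\to(0,\infty)$ satisfy $\omega(t)/\sqrt t\to0$ as $t\to0$. There are an $\alpha$-ism operator $f$ on a separable Hilbert space, with $f(0)=0$, and a starting point for which (\ref{eq:single}) satisfies
\[
\limsup_{\mu\to\lambda}\frac{\|S(\lambda)-S(\mu)\|}{\omega(|\lambda-\mu|)}=\infty\quad\text{for every rational }\lambda\in(0,2\alpha).
\]
\end{theorem}

\begin{proof}
Let $\{\lambda_j\}$ list each rational in $(0,2\alpha)$ infinitely often. By Lemma \ref{lem:sharp}, there are $f_j$, $x_j^0$ and $\mu_j$ such that $0<\lambda_j-\mu_j<1/j$ and
\[
2^{-j}\|S_j(\lambda_j)-S_j(\mu_j)\|\geq j\,\omega(\lambda_j-\mu_j).
\]
On the Hilbert direct sum of the spaces, put
\begin{equation}
f\big((x_j)_j\big)=\big(2^{-j}f_j(2^jx_j)\big)_j,\qquad x^0=(2^{-j}x_j^0)_j. \label{eq:sum}
\end{equation}
This operator is $\alpha$-ism, and $S=(2^{-j}S_j)_j$.
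\end{proof}

\section{The Weight\label{sec:weight}}

We now fix $\lambda$ and vary the weight in Algorithm \ref{alg:par}. It is natural to describe the selected solution and the gap together.

\begin{definition}
\label{def:adm}
Let $S$ be a bounded map from $(0,1)$ into a Hilbert space, with separable range, and let $\rho:(0,1)\to[0,\infty)$ be bounded. Let $K$ be the closed convex hull of the range of $S$, and put
\[
\Phi(w,z):=\rho(w)+\|S(w)-z\|^2.
\]
The pair $(S,\rho)$ is \texttt{admissible} if $\Phi$ is upper semicontinuous in $w$, uniformly in $z\in K$; that is,
\begin{equation}
\limsup_{w\to w_0}\ \sup_{z\in K}\big(\Phi(w,z)-\Phi(w_0,z)\big)\leq0\quad\text{for every }w_0. \label{eq:usc}
\end{equation}
\end{definition}

\begin{theorem}
\label{thm:main}
(i) The selected solution and the gap of Algorithm \ref{alg:par}, as functions of $w$, form an admissible pair.

(ii) Conversely, let $(S,\rho)$ be admissible, with $S$ taking values in $\HH_0$, and let $0<\lambda<2\alpha$. Put $C=Q=\HH=\HH_0\oplus E_2$. Then there are $\alpha$-ism operators $f,g$ on $\HH$ that vanish on $K$, and a point $x^0$, such that for every $w\in(0,1)$ Algorithm \ref{alg:par} has selected solution $S(w)$ and gap $\rho(w)$. Given $z_0\in K$, we may require that
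\begin{equation}
\|x^0-z_0\|^2\leq R+2,\quad\text{where }R:=\sup\rho+(\operatorname{diam}K)^2. \label{eq:start}
\end{equation}
\end{theorem}

We first approximate an admissible pair by smooth pairs in a Fej\'er monotone manner. The argument adapts the classical approximation of semicontinuous affine functions from above; see \cite[Section I.1]{alfsen}.

\begin{lemma}
\label{lem:approx}
Let $(S,\rho)$ be admissible and let $z_0\in K$. There are smooth maps $\xi^j:[0,1]\to K$ and $\beta^j:[0,1]\to\R$, $j\geq0$, such that the functions
\[
\Psi^j(w,z)=\beta^j(w)-2\ip{\xi^j(w),z}+\|z\|^2
\]
satisfy $\Psi^0(w,z)=R+1+\|z_0-z\|^2$ and $\Psi^j\geq\Psi^{j+1}\geq0$ on $[0,1]\times K$. Moreover, $\xi^0\equiv z_0$, and for every $w\in(0,1)$,
\[
\xi^j(w)\to S(w),\qquad\beta^j(w)\to\rho(w)+\|S(w)\|^2.
\]
\end{lemma}

\begin{proof}
Set $S=z_0$ and $\rho=R$ at $w=0$ and $w=1$. Then (\ref{eq:usc}) holds on $[0,1]$. Call a function $\Psi$ of the above form a \textit{majorant} if $\inf_{z\in K}(\Psi-\Phi)(w,z)>0$ for each $w$. The function $\Psi^0$ is a majorant.

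Let $\Psi',\Psi''$ be majorants, $w_0\in[0,1]$ and $\eps>0$. By (\ref{eq:usc}) and the boundedness of $K$, each $v\in[0,1]$ admits a number $\eps_v\in(0,\eps]$ and a neighborhood $O_v$ such that
\[
\Phi(w,z)+\frac{\eps_v}{2}\leq\Phi(v,z)+\eps_v\leq\min\{\Psi',\Psi''\}(w,z)\qquad(w\in O_v,\ z\in K).
\]
We may assume that $w_0\notin O_v$ for $v\neq w_0$. Take a finite smooth partition of unity $\{\pi_v\}$ subordinate to this cover. Then
\[
\Psi(w,z)=\sum_v\pi_v(w)\big(\Phi(v,z)+\eps_v\big)
\]
is a majorant below $\Psi'$ and $\Psi''$, and $\Psi(w_0,\cdot)\leq\Phi(w_0,\cdot)+\eps$. So the majorants are directed downward, with infimum $\Phi$.

Let $Z$ be a countable dense subset of $K$. For $z\in Z$ and rational $c$, the open sets $\{w\mid\Psi(w,z)<c\}$ cover $\{w\mid\Phi(w,z)<c\}$, and countably many of them suffice. Together with directedness, this gives majorants $\Psi^0\geq\Psi^1\geq\cdots$ that converge to $\Phi$ on $[0,1]\times Z$.

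Fix $w$. The affine functions $L_j=(\Psi^j-\Phi)(w,\cdot)$ have a common Lipschitz constant, so they decrease to $0$ on all of $K$. By Dini's theorem on the weakly compact set $K$, the convergence is uniform. Hence
\[
2\|\xi^j(w)-S(w)\|^2=L_j(S(w))-L_j(\xi^j(w))\to0.
\]
The limit of $\beta^j(w)$ now follows from $L_j(z_0)\to0$.
\end{proof}

In the construction below, the iterates carry the Gaussian image of a point in the plane. The first coordinate of this point counts the iterations. The second is advanced by $f$ but not by $g$, so it records $w$ with ever greater precision. Orbits with different weights therefore drift apart and can be steered separately.

\medskip

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Boundedness follows from (\ref{eq:limit}). Each iterate $x^k(w)$ is continuous in $w$, so $S=\lim_kP_\Gamma(x^k)$ has separable range. Note that $K\subset\Gamma$. Fix $w_0$ and $\eps>0$. By (\ref{eq:limit}), the continuous affine functions $z\mapsto\|x^k(w_0)-z\|^2-\Phi(w_0,z)$ decrease to $0$ on $K$. By Dini's theorem, one of them is at most $\eps$ on $K$. For this $k$, all $w$ near $w_0$ and all $z\in K$,
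\[
\Phi(w,z)\leq\|x^k(w)-z\|^2\leq\|x^k(w_0)-z\|^2+\eps\leq\Phi(w_0,z)+2\eps.
\]

(ii) Let $n$ be a large integer, to be fixed in Step 4. The constants implicit in $\lesssim$ and $O(\cdot)$ depend only on $K$ and $R$.

\textit{Step 1: slow interpolation.} Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Take $(\xi^j,\beta^j)$ from Lemma \ref{lem:approx}. These maps are uniformly bounded, because $0\leq\Psi^j\leq\Psi^0$. Choose $\sigma_1\geq2n$ and $\sigma_{j+1}\geq2\sigma_j$ so large that $\sigma_j^{1/20}/n$ exceeds the Lipschitz constants of $(\xi^i,\beta^i)$ for all $i\leq j$. For $s\geq n$ and $w\in[0,1]$, define
\begin{align*}
(\xi,\beta)(s,w)&=(\xi^0,\beta^0)+\sum_{j\geq1}\chi(s/\sigma_j)\big(\xi^j-\xi^{j-1},\beta^j-\beta^{j-1}\big)(w),\\
r(s,w)&=\big(\beta-\|\xi\|^2+s^{-1/20}\big)^{1/2},\qquad\zeta=(\xi,r).
\end{align*}
For each $s$, the pair $(\xi,\beta)$ is a convex combination of two consecutive pairs $(\xi^j,\beta^j)$. Thus $\xi\in K$, and for $z\in K$ the function $\beta-2\ip{\xi,z}+\|z\|^2$ is nonnegative and nonincreasing in $s$. Taking $z=\xi$ shows that $r\geq s^{-1/40}$. We also have, for $w\in(0,1)$,
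\begin{equation}
\xi(s,w)\to S(w)\quad\text{and}\quad r(s,w)^2\to\rho(w)\quad\text{as }s\to\infty. \label{eq:target}
\end{equation}

Both $h=\xi$ and $h=r^2$ satisfy $\|\partial_s^ih\|\lesssim s^{-i}$ and $\|\partial_w\partial_s^ih\|\lesssim s^{1/20-i}/n$ for $i=0,1,2$. Differentiating the square root, we find that $\zeta$ is bounded and
\begin{equation}
\begin{aligned}
\|\partial_s\zeta\|&\lesssim s^{-39/40},&\qquad\|\partial_s^2\zeta\|&\lesssim s^{-77/40},\\
\|\partial_w\zeta\|&\lesssim s^{3/40}/n,&\|\partial_w\partial_s\zeta\|&\lesssim s^{-35/40}/n.
\end{aligned}
\label{eq:zeta}
\end{equation}
For $s\leq2n$, the map $\zeta$ does not depend on $w$.

\textit{Step 2: the orbits.} For $k\geq0$, put
\[
s_k=n+k,\quad\eps_k=s_k^{-3/5},\quad\eta_k=\frac{s_k^{-4/5}}{n},\quad t_k=\sum_{j<k}\eps_j,\quad\theta_k=\sum_{j<k}\eta_j.
\]
We use indices $p=(k,w)$ with $w\in[0,1]$. Write $\zeta_p=(\xi_p,r_p)=\zeta(s_k,w)$, and $h_p^+=h_{(k+1,w)}$ for any family $h$. By Step 1, for all $z\in K$,
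\begin{equation}
(r_p^+)^2+\|\xi_p^+-z\|^2\leq r_p^2+\|\xi_p-z\|^2-\gamma_k, \label{eq:gain}
\end{equation}
where $\gamma_k=s_k^{-1/20}-s_{k+1}^{-1/20}\gtrsim s_k^{-21/20}$. For $\nu\in[0,1]$, define
\begin{align*}
a_p&=(t_k,\theta_kw),&a_p^\nu&=a_p+(\eps_k,\eta_k\nu),\\
X_p&=\big(\xi_p,r_pG(a_p)\big),&Y_p^\nu&=\big(\xi_p^+,r_p^+G(a_p^\nu)\big).
\end{align*}
Then $X_p^+=Y_p^w$. We would like $I-\lambda f$ and $I-\lambda g$ to send $X_p$ to $Y_p^1$ and $Y_p^0$, respectively. The parallel iteration would then miss $X_p^+$ by
\[
e_p=Y_p^w-wY_p^1-(1-w)Y_p^0.
\]
We correct this error in the images, except in the first iteration, where the images must not depend on $w$. Let $c_{(1,w)}=e_{(0,w)}$, let $c_p=0$ for $k\neq1$, and put $\tilde e=e-c^+$. Thus $\tilde e_p=0$ for $k=0$ and $\tilde e_p=e_p$ otherwise. The points $\tilde X=X-c$ and $\tilde Y^\nu=Y^\nu+\tilde e$ satisfy
\begin{equation}
\tilde X_p^+=w\tilde Y_p^1+(1-w)\tilde Y_p^0. \label{eq:exact}
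\end{equation}
The point $x^0:=\tilde X_{(0,w)}$ does not depend on $w$ and satisfies (\ref{eq:start}).

\textit{Step 3: Lipschitz estimates.} Let $p=(k,w)$ and $p'=(l,w')$ with $k\leq l$. Write
\[
s=s_k,\qquad\Delta h=h_p-h_{p'},\qquad L=|\Delta a|,\qquad\delta=\min\{1,L\}.
\]
We have $t_l-t_k\leq L$. Since $\eta_j\leq\eps_j$, we also have $\theta_k|w-w'|\leq2L$. This gives the following test. Suppose that $\{b_j\}$ is nonincreasing and that, for all $j,v,v'$,
\begin{equation}
\|h_{(j+1,v)}-h_{(j,v)}\|\lesssim b_j\eps_j,\qquad\|h_{(j,v)}-h_{(j,v')}\|\lesssim b_j\theta_j|v-v'|. \label{eq:test}
\end{equation}
Then $\|\Delta h\|\lesssim b_kL$. If in addition $\|h_{(j,v)}\|\lesssim b_j$, then $\|\Delta h\|\lesssim b_k\delta$.

If $s_j<2n$, then $\zeta_{(j,v)}$ and $\zeta_{(j,v)}^+$ do not depend on $v$. If $s_j\geq2n$, then $\theta_j\geq j\eta_j\geq s_j^{1/5}/(2n)$. So (\ref{eq:zeta}) and the test yield
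\begin{equation}
\|\Delta\zeta\|+\|\Delta\zeta^+\|\lesssim s^{-1/8}L,\qquad\|\Delta(\zeta^+-\zeta)\|\lesssim s^{-43/40}L. \label{eq:lipzeta}
\end{equation}
Next, $0\leq\eps_k-\eps_l\leq s^{-1}(t_l-t_k)$ and $0\leq\eta_k-\eta_l\leq s^{-6/5}(t_l-t_k)$. In particular, the first coordinate of $\Delta a^\nu$ is no larger in absolute value than that of $\Delta a$, and
\begin{equation}
|\Delta a^\nu|\leq(1+s^{-6/5})L. \label{eq:shear}
\end{equation}

The increment $a^\nu-a$ has size $O(s^{-3/5})$, and $|\Delta(a^\nu-a)|\lesssim s^{-1}L$. Since $G$ has bounded derivatives, the family $h=G(a^\nu)-G(a)$ satisfies $\|h_p\|\lesssim s^{-3/5}$ and $\|\Delta h\|\lesssim s^{-3/5}\delta$. By (\ref{eq:zeta}) and (\ref{eq:lipzeta}), so does $h=\zeta^+-\zeta$. The families $\zeta$, $\zeta^+$, $G(a)$ and $G(a^\nu)$ are bounded, and their differences are $O(\delta)$. Therefore
\begin{equation}
\begin{gathered}
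\|\Delta X\|+\|\Delta Y^\nu\|\lesssim\delta,\\
\|Y_p^\nu-X_p\|\lesssim s^{-3/5},\qquad\|\Delta(Y^\nu-X)\|\lesssim s^{-3/5}\delta.
\end{gathered}
\label{eq:disp}
\end{equation}

To estimate the corrections, expand $Y_p^\nu$ about $\nu=w$. The linear terms cancel in $e_p$, which leaves $e_p=-(0,wT_p^1+(1-w)T_p^0)$ with
\[
T_p^\nu=r_p^+\eta_k^2(\nu-w)^2\int_0^1(1-\tau)\,\partial_2^2G\big(a_p^{w+\tau(\nu-w)}\big)\,d\tau.
\]
When $k$ increases by one, $r_p^+$, $a_p^\nu$ and $\log\eta_k$ change by $O(\eps_k)$. Also, $|\partial_wr_p^+|\lesssim\theta_k$. Hence
\[
\|e_p\|\lesssim\eta_k^2,\quad\|e_p^+-e_p\|\lesssim\eta_k^2\eps_k,\quad\|e_{(k,w)}-e_{(k,w')}\|\lesssim\eta_k^2(1+\theta_k)|w-w'|.
\]
We have $\theta_k\geq\eta_0$ for $k\geq1$, and $\eta_k^2/\eta_0\leq s_k^{-8/5}$. The jumps of $c$ and $\tilde e$ at the first indices are $O(\eta_0^2)=O(n^{-18/5})$. So both families pass the test (\ref{eq:test}) with $b_j=s_j^{-8/5}$, and
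\begin{equation}
\|c_p\|+\|\tilde e_p\|\lesssim s^{-8/5},\qquad\|\Delta c\|+\|\Delta\tilde e\|\lesssim s^{-8/5}\delta. \label{eq:corr}
\end{equation}

\textit{Step 4: the margins.} Fix $\nu\in\{0,1\}$. Let $\kappa=e^{-L^2/2}$, so that $\delta^2/3\leq1-\kappa\leq\delta^2$ and $\kappa L^2\leq\delta^2$. Put $B=\|\Delta\xi\|^2+r_p^2+r_{p'}^2$, and define $B^+$ in the same way from $\zeta^+$. By (\ref{eq:gauss}),
\[
\|\Delta X\|^2=\|\Delta\zeta\|^2+2(1-\kappa)r_pr_{p'}=\kappa\|\Delta\zeta\|^2+(1-\kappa)B.
\]
By (\ref{eq:shear}) and the concavity of $1-e^{-t}$, we have $1-e^{-|\Delta a^\nu|^2/2}\leq(1+s^{-6/5})^2(1-\kappa)$. Consequently,
\[
\|\Delta Y^\nu\|^2\leq\kappa\|\Delta\zeta^+\|^2+(1-\kappa)B^++O(s^{-6/5}\delta^2).
\]
Apply (\ref{eq:gain}) at $p$ with $z=\xi_{p'}$, and then at $p'$ with $z=\xi_p^+$. Adding the results gives $B^+\leq B-\gamma_k$. By (\ref{eq:lipzeta}),
\[
\kappa\,\big|\|\Delta\zeta^+\|^2-\|\Delta\zeta\|^2\big|\lesssim s^{-1/8-43/40}\kappa L^2\leq s^{-6/5}\delta^2.
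\]
It follows that
\[
\|\Delta X\|^2-\|\Delta Y^\nu\|^2\geq\big(\gamma_k/3-O(s^{-6/5})\big)\delta^2.
\]
In view of (\ref{eq:disp}) and (\ref{eq:corr}), the margin of $(\tilde X_p,\tilde Y_p^\nu)$ and $(\tilde X_{p'},\tilde Y_{p'}^\nu)$ is therefore at least
\[
\big(\gamma_k/3-(1+M)\,O(s^{-6/5})\big)\delta^2.
\]
Similarly, (\ref{eq:gain}), (\ref{eq:disp}) and (\ref{eq:corr}) show that for $z\in K$ the margin of $(\tilde X_p,\tilde Y_p^\nu)$ and $(z,z)$ is at least $\gamma_k-(1+M)\,O(s^{-6/5})$. Since $\gamma_k\gtrsim s^{-21/20}$ and $s\geq n$, we can fix $n$ so large that all these margins are nonnegative.

\textit{Step 5: conclusion.} Lemma \ref{lem:ext}, applied once for $\nu=1$ and once for $\nu=0$, provides $\alpha$-ism operators $f$ and $g$ that vanish on $K$ and satisfy
\[
(I-\lambda f)(\tilde X_p)=\tilde Y_p^1,\qquad(I-\lambda g)(\tilde X_p)=\tilde Y_p^0\qquad\text{for all }p.
\]
By (\ref{eq:exact}), Algorithm \ref{alg:par} generates $x^k=\tilde X_{(k,w)}$, and this equals $X_{(k,w)}$ for $k\geq2$. Since $t_k\to\infty$, the unit vectors $G(a_p)$ tend weakly to $0$. Now (\ref{eq:target}) shows that the selected solution is $S(w)$ and the gap is $\rho(w)$.
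\end{proof}

\begin{corollary}
\label{cor:sets}
As the problem and the starting point vary, the following statements hold for Algorithm \ref{alg:par}.

(i) A function $\varphi:(0,1)\to\R$ occurs in the form $S(w)=\varphi(w)e$, with $e$ a unit vector, if and only if it is the difference of two bounded upper semicontinuous functions.

(ii) A subset of $(0,1)$ occurs as the set of discontinuities of $S$ if and only if it is a meager $F_\sigma$ set.

(iii) A subset of $(0,1)$ occurs as the set of weights for which convergence is strong if and only if it is a $G_\delta$ set.

(iv) A map $S$ occurs with strong convergence for all weights if and only if it is bounded and continuous.
\end{corollary}

\begin{proof}
(i) If $\varphi$ takes two values $z_1\neq z_2$, then $\Phi(\cdot,z_1e)-\Phi(\cdot,z_2e)$ differs from $2(z_2-z_1)\varphi$ by a constant. This proves necessity. Conversely, let $\varphi=u_1-u_2$ with $u_1,u_2$ bounded and upper semicontinuous, and let $|\varphi|\leq b$. Put $\rho=2b(u_1+u_2)-\varphi^2+c$, with $c$ so large that $\rho\geq0$. Then
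\[
\Phi(w,ze)=2(b-z)u_1(w)+2(b+z)u_2(w)+z^2+c,
\]
which is upper semicontinuous in $w$, uniformly for $|z|\leq b$.

(ii) and (iii). By Theorem \ref{thm:cgr}, $S$ is a pointwise norm limit of continuous maps. Its discontinuities therefore form a meager $F_\sigma$ set, by Baire's theorem \cite[Theorem 24.14]{kechris}. Taking $z=S(w_0)$ in (\ref{eq:usc}) gives
\begin{equation}
\limsup_{w\to w_0}\big(\rho(w)+\|S(w)-S(w_0)\|^2\big)\leq\rho(w_0). \label{eq:osc}
\end{equation}
So $\rho$ is upper semicontinuous, and its zero set is a $G_\delta$ set.

Conversely, let $F_1,F_2,\ldots$ be closed in $(0,1)$. The function $\varphi=\sum_j2^{-j}\mathbf 1_{F_j}$ is upper semicontinuous, and it is positive exactly on $F=\bigcup_jF_j$. The admissible pair $(0,\varphi)$ proves (iii). If $F$ is meager, then its complement is dense, and $\varphi$ is discontinuous exactly on $F$. Now (i) proves (ii).

(iv) By (\ref{eq:osc}), a pair $(S,0)$ is admissible only if $S$ is bounded and continuous. The converse is clear.
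\end{proof}

\begin{remark}
1. There is a problem for which the parallel method finds $0$ at every irrational weight and $e/q$ at every weight $p/q$ in lowest terms. There is also one for which $S$ is discontinuous almost everywhere.

2. Strong convergence can hold for precisely the irrational weights, but never for precisely the rational ones. In contrast, Theorem \ref{thm:holder} shows that the step sizes giving strong convergence form a relatively closed subset of $(0,2\alpha)$.

3. The class in Corollary \ref{cor:sets}(i) is familiar from Banach space theory. It is strictly smaller than the class of bounded functions of the first Baire class \cite{hor}.

4. By (\ref{eq:osc}), $S$ is continuous at each weight for which convergence is strong. In particular, discontinuities require infinite dimension.
\end{remark}

Algorithm \ref{alg:alt} uses the same step size for $f$ and $g$. This is not needed for convergence, since positive multiples of $f$ and $g$ define the same problem. It is, however, essential for Theorem \ref{thm:holder}.

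\begin{corollary}
\label{cor:alt}
Let $F\subset(0,1)$ be meager. There are $1$-ism operators $f,g$ with a common zero, and a starting point, such that the weak limit of
\begin{equation}
u^{k+1}=(I-wf)\big(I-(1-w)g\big)(u^k) \label{eq:unequal}
\end{equation}
is a discontinuous function of $w$ at every point of $F$.
\end{corollary}

\begin{proof}
First let $F$ be nonempty, closed and nowhere dense. The pair $S=\rho=\mathbf 1_F$ is admissible, with $\HH_0=\R$, $K=[0,1]$ and $R=2$. Apply Theorem \ref{thm:main} with $\lambda=1$, $\alpha=19$ and $z_0=0$, so that $\|x^0\|\leq2$. Let $\{x^k\}$ be the parallel sequence, and start (\ref{eq:unequal}) at $u^0=x^0$. Put
\begin{gather*}
b^k=(1-w)g(u^k),\qquad v^k=x^k-u^k,\\
p=w\big(f(x^k)-f(u^k-b^k)\big),\qquad q=(1-w)\big(g(x^k)-g(u^k)\big).
\end{gather*}
Then $v^{k+1}=v^k-p-q$. Moreover, $\ip{v^k,q}\geq\alpha\|q\|^2$ and $\ip{v^k+b^k,p}\geq\alpha\|p\|^2$. Hence
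\[
\|v^{k+1}\|^2\leq\|v^k\|^2-(2\alpha-2)(\|p\|^2+\|q\|^2)+2\|b^k\|\|p\|\leq\|v^k\|^2+\|b^k\|^2.
\]
Since $\|u^{k+1}\|^2\leq\|u^k\|^2-(2\alpha-1)\|b^k\|^2$, we get $\|v^k\|^2\leq4/37<1/9$ for all $k$. So the $\HH_0$-coordinate of the weak limit of $\{u^k\}$ is at least $2/3$ on $F$, and at most $1/3$ on the dense complement of $F$.

A general meager set is covered by a sequence of such sets. Combine the corresponding problems as in (\ref{eq:sum}).
\end{proof}

Finally, the discontinuities of the parallel method do not arise in convex feasibility or common minimization problems.

\begin{theorem}
\label{thm:grad}
If $f$ and $g$ are gradients of convex functions, then for $0<w'<w<1$ Algorithm \ref{alg:par} satisfies
\[
\|S(w)-S(w')\|^2\leq\frac{32\,(w-w')\,d^2}{c_\lambda\min\{w',1-w\}}.
\]
\end{theorem}

\begin{proof}
Let $z=P_\Gamma(x^0)$, and let $(D,\nabla F)$ be either $(C,f)$ or $(Q,g)$. Normalize $F$ so that $F(z)=\min_DF=0$. For $x\in\HH$, put $y=P_D(x-\lambda\nabla F(x))$, $s=x-y$ and $e=\ip{s,x-z}$. By (\ref{eq:fejer}), $2e\geq(1+c_\lambda)\|s\|^2$, and so
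\begin{equation}
\|s\|^2\leq2e,\qquad\|y-z\|^2\leq\|x-z\|^2-c_\lambda e. \label{eq:e}
\end{equation}
For $y'\in D$, the projection inequality, convexity and the $1/\alpha$-Lipschitz continuity of $\nabla F$ give
\[
\ip{s,y'-y}\leq\lambda\ip{\nabla F(x),y'-y}\leq\lambda\big(F(y')-F(y)\big)+\|s\|^2.
\]
The choice $y'=z$ shows that $\lambda F(y)\leq e$. If $y',s',e'$ belong to a second point $x'$, it follows that
\begin{equation}
\ip{s,x'-x}\leq\lambda F(y')+\ip{s,s'}\leq e+2e'. \label{eq:cross}
\end{equation}

Now let $x,x'$ be the $k$th iterates for the weights $w,w'$, and let the subscripts $1,2$ refer to $(C,f)$ and $(Q,g)$. Put $v^k=x-x'$, $\delta=w-w'$ and $B_k=e_1+e_2+e_1'+e_2'$. Then
\[
v^{k+1}=v^k-b-\delta(s_1-s_2'),\qquad b=w'(s_1-s_1')+(1-w)(s_2-s_2').
\]
By nonexpansiveness, $\|v^k-b\|\leq\|v^k\|$. By (\ref{eq:e}), both $\|b\|^2$ and $\|s_1-s_2'\|^2$ are at most $4B_k$. By (\ref{eq:cross}), $-\ip{v^k,s_1-s_2'}\leq2B_k$. Therefore $\|v^{k+1}\|^2\leq\|v^k\|^2+16\delta B_k$. Finally, (\ref{eq:e}) gives $\sum_kB_k\leq2d^2/(c_\lambda\min\{w',1-w\})$. Sum over $k$ and pass to the weak limit.
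\end{proof}

\section{The general CSVIP\label{sec:general}}

Let $N\geq2$. For $i=1,\ldots,N$, let $C_i$ be a closed and convex set and $f_i$ an $\alpha$-ism operator, and assume that the $N$ variational inequalities have a common solution. Put $V_i=P_{C_i}(I-\lambda f_i)$. The two methods of \cite[Section 4]{cgr} are
\begin{equation}
x^{k+1}=V_N\cdots V_1(x^k)\qquad\text{and}\qquad x^{k+1}=\sum_{i=1}^Nw_iV_i(x^k). \label{eq:general}
\end{equation}
We take $w$ in the simplex $W$ of positive vectors with sum $1$. Theorem \ref{thm:cgr} holds for both methods \cite[Theorems 4.2 and 4.4]{cgr}.

\begin{theorem}
The second method in (\ref{eq:general}) satisfies (\ref{eq:holder}) for all $N$ and $w$. The first satisfies (\ref{eq:holder}) with $4N\alpha$ in place of $8\alpha$.
\end{theorem}

\begin{proof}
The parallel case in the proof of Theorem \ref{thm:holder} does not use the number of terms. For the first method, $m_i=m+\frac\lambda2\big(\sum_{j>i}a_j-\sum_{j<i}a_j\big)$, so
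\[
\sum_i\ip{a_i-a_i',m_i-m_i'}=\ip{A-A',m-m'}+\frac{\lambda-\mu}{2}\sum_{i<j}\big(\ip{a_i,a_j'}-\ip{a_j,a_i'}\big).
\]
Thus (\ref{eq:sweep}) holds with $\ell^2=N\sum_i\|a_i\|^2$, and (\ref{eq:energy}) holds with $Nd^2$ in place of $2d^2$. Steps 2 and 3 are unchanged.
\end{proof}

\begin{theorem}
Define admissible pairs as in Definition \ref{def:adm}, with $W$ in place of $(0,1)$. The pairs $(S,\rho)$ produced by the second method in (\ref{eq:general}) are exactly the admissible ones.
\end{theorem}

\begin{proof}
Necessity is proved as in Theorem \ref{thm:main}(i). In Lemma \ref{lem:approx}, replace $[0,1]$ by $\overline W$ and extend $(S,\rho)$ by $(z_0,R)$ on the relative boundary. In the proof of Theorem \ref{thm:main}(ii), use $G:\R^{1+N}\to E_{1+N}$ and let $w,\nu$ range over $\overline W$. The vertices $\nu_1,\ldots,\nu_N$ replace the values $1$ and $0$, so that $e_p=Y_p^w-\sum_iw_iY_p^{\nu_i}$. The linear terms in $e_p$ again cancel, because $\sum_iw_i(\nu_i-w)=0$. The remainder $T_p^\nu$ now involves the second derivative of $G$ in the direction $(0,\nu-w)$. Since $|w|,|\nu|\leq1$, all the estimates hold with constants that may also depend on $N$. Lemma \ref{lem:ext}, applied at the vertex $\nu_i$, gives $f_i$.
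\end{proof}

\end{document}
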